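# BOUNDS FOR THE BEST ACCURACY OF THE MONTE CARLO METHOD WITH DEPENDENT NODES IN THE SPACES $\mathbf F_\psi(\Omega)$

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** An integral depending on a parameter $t\in T$ is approximated in $C(T)$ by the mean of $n$ copies of the integrand. Their joint distribution may be chosen freely for the given integrand and reliability. The integrand is continuous in $t$, and is bounded and Lipschitz in the norm of $\mathbf F_\psi(\Omega)$. The compact space $T$ has metric massiveness of order $r^{-D}$. For $D\ne2$, the best worst-case accuracy at reliability $1-\delta\ge1/2$ is shown to be of order $n^{-1/2-1/D}+(\varkappa(n)+\varkappa(1/\delta))/n$, where $\varkappa$ is the majorant characteristic. For a cube with a Hölder metric and $D=2$, our bounds differ by at most a factor of order $\sqrt{\ln n}$.

*2020 Mathematics Subject Classification.* Primary 65C05; Secondary 60G07, 11K38.

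*Key words and phrases.* Spaces $\mathbf F_\psi(\Omega)$, majorant characteristic, dependent sampling, partial colouring, lower bounds.

## 1. Introduction

Our starting point is the paper [1] by Kozachenko and Mlavets. There an integral $I(t)=\mathsf E\,\xi(t)$, $t\in T$, is approximated in the uniform metric by

$$Z_n(t)=\frac1n\sum_{i=1}^n\xi_i(t),\tag{1}$$

with independent copies $\xi_i$ of $\xi$. Let $T$ be a $d$-dimensional cube, and let $\xi$ be Hölder of order $\beta\in(0,1]$ in the norm of $\mathbf F_\psi(\Omega)$, where $\psi(u)=u^\alpha$ and $\alpha\ge1/2$. Theorem 4.2 of [1] then guarantees accuracy $\varepsilon$ and reliability $1-\delta$ with $n$ of order $\varepsilon^{-2}\ln^{2\alpha}(1/\delta)$.

By the central limit theorem, the factor $\varepsilon^{-2}$ cannot be reduced while the copies are independent. Antithetic sampling, Latin hypercube sampling and randomized quasi-Monte Carlo keep formula (1) and the distribution of each term, and change only the joint distribution. We ask how much can be gained in this way. For $\beta\ne d/2$, we prove that in the worst case

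$$n\asymp\varepsilon^{-2d/(d+2\beta)}+\varepsilon^{-1}\ln^\alpha\frac1{\varepsilon\delta}\tag{2}$$

copies are necessary and sufficient if the joint distribution may depend on the integrand. This is a special case of Theorem 4.3, which holds for every $\psi$ and does not require condition $\mathbf H$ of [1]. For $\beta=d/2$ we obtain two-sided bounds, but not the exact order.

The spaces $\mathbf F_\psi(\Omega)$ go back to Ermakov and Ostrovskiĭ [4]. Their theory and its use in the Monte Carlo method are developed in [2] and in the recent monograph [3].

For bounded integrands, gains over $n^{-1/2}$ are familiar from discrepancy theory. Matoušek [5] obtained the exponent $1/2+1/(2V)$ for set systems with shatter exponent $V>1$. Related work treats weighted sums [6], coresets [7], and boxes under an arbitrary measure [8, 9].

For unbounded processes, the closest work known to us is that of Mendelson [10]. He bounds the smallest signed sum of independent copies of a sub-Gaussian process. For massiveness $r^{-D}$, his estimate is of order $n^{1/2-1/D}\sqrt{\ln n}+n^\gamma$ with any fixed $\gamma>0$. Signed sums of fractional Brownian paths are studied in [11]. Here we treat the mean (1) with exact marginal distributions and arbitrary $\psi$. For $D\neq2$ no logarithm is lost, and the effects of the tails and of the reliability are determined up to constants.

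We use the partial colouring method of Beck and Spencer [12], in the form due to Lovett and Meka [13]. We also borrow rounding under linear constraints [14], perturbation of the smaller weights only [6], and the passage from rounding to a convex decomposition [15]. The lower bounds use Hadamard matrices and half-integer masses, as in [12, 16]. The additional idea is to preserve exactly, during the rounding, one moment of one seminorm for each scale still to be processed. This produces the majorant characteristic with the correct argument.

Section 2 collects properties of the majorant characteristic. The dependent copies are constructed in Section 3. Section 4 gives the upper and lower bounds for the accuracy, followed by examples.

## 2. $\mathbf F_\psi(\Omega)$-spaces and the majorant characteristic

**Definition 2.1** ([2, 4]). Let $\psi$ be positive, continuous and increasing on $[1,\infty)$, with $\psi(u)\to\infty$. The space $\mathbf F_\psi(\Omega)$ consists of the random variables with finite norm

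$$\|\zeta\|_\psi=\sup_{u\ge1}\frac{(\mathsf E|\zeta|^u)^{1/u}}{\psi(u)}.$$

We normalize $\psi(1)=1$ and put

$$\varkappa(x)=\min_{u\ge1}x^{1/u}\psi(u),\qquad x>0.\tag{3}$$

**Lemma 2.1.**

(a) *The function $\varkappa$ is nondecreasing, and $\varkappa(cx)\le c\varkappa(x)$ for $c\ge1$. Also $\varkappa(x)\le x$, with equality for $x\le1$.*

(b) *If $\mathsf P(A)>0$, then $\|\mathbf 1_A\|_\psi=1/\varkappa(1/\mathsf P(A))$.*

(c) *If $\|\zeta\|_\psi\le1$, $0<\theta\le1$ and $\mathsf P(A)\le\theta$, then*
$$\mathsf P\{|\zeta|>\varkappa(1/\theta)\}\le\theta,\qquad \mathsf E|\zeta|\mathbf 1_A\le\theta\varkappa(1/\theta).$$

(d) *At positive integers, $\varkappa$ coincides with the majorant characteristic of* [1, Theorem 2.5]:
$$\varkappa(n)=\sup_{u\ge1}\inf_{v>0}n^{1/(u+v)}\frac{\psi(u+v)}{\psi(u)}.$$
*Hence $\|\max_{i\le n}|\zeta_i|\|_\psi\le\varkappa(n)\max_{i\le n}\|\zeta_i\|_\psi$ for arbitrarily dependent $\zeta_i$.*

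*Proof.* Statements (a) and (b) follow from the definitions. For (c), apply the Markov and Hölder inequalities with the exponent that minimizes (3) at $x=1/\theta$.

In (d), the infimum equals $\varkappa(n)$ when $u=1$. For general $u$, let $w$ minimize (3) at $x=n$. If $w>u$, the choice $v=w-u$ gives at most $\varkappa(n)$. If $w\le u$, letting $v\to0$ gives $n^{1/u}\le n^{1/w}\le\varkappa(n)$. ∎

**Example 2.1.** If $\psi(u)=u^\alpha$, $\alpha>0$, then $\varkappa(x)=(e/\alpha)^\alpha\ln^\alpha x$ for $x\ge e^\alpha$. Thus $\varkappa(x)\asymp\ln^\alpha(ex)$ for $x\ge1$.

## 3. Dependent copies of a stochastic process defined on a compact set

Let $(T,\rho)$ be an infinite compact metric space of diameter at most one. Its metric massiveness $N(r)$ is the least number of closed balls of radius $r$ that cover $T$. In particular, $N(1)=1$. We write $|g|_T=\sup_T|g|$ and denote the Euclidean norm by $|\cdot|_2$.

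**Definition 3.1.** Let $(\mathcal S,\mathcal A,P)$ be any probability space. Let $f(s,t)$ be measurable in $s$ and continuous in $t$, and put $\xi(t)=f(\cdot,t)$ and $I(t)=\mathsf E\,\xi(t)$. We write $f\in\mathcal K$ if

$$\|\xi(t)\|_\psi\le1,\qquad\|\xi(t)-\xi(t')\|_\psi\le\rho(t,t'),\qquad t,t'\in T.$$

A *sample of size $n$* is a family of random nodes $s_1,\dots,s_n$, each with distribution $P$, whose joint distribution is arbitrary. We put $\xi_i=f(s_i,\cdot)$ and define $Z_n$ by (1).

A concave modulus of continuity, such as $h^\beta$, can be absorbed into the metric.

Throughout this section we assume that

$$N(r/2)\le KN(r),\qquad 0<r\le1.\tag{4}$$

The letters $C$ and $c$ denote positive constants that depend only on $\psi$ and on the constants in the assumptions on $N$. The same applies to the constants implied by $\asymp$. Put

$$\Phi(n)=\int_0^1\sqrt{N(r)}\;\varkappa\!\left(\frac n{N(r)}\right)dr,\qquad N_j=N(2^{-j}),\qquad a_j(n)=2^{-j}\sqrt{N_j}\,\varkappa(n/N_j).$$

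On $[2^{-j-1},2^{-j}]$ we have $N_j\le N(r)\le KN_j$. Lemma 2.1(a) therefore gives

$$1\le\varkappa(n)=a_0(n)\le\sum_{j\ge0}a_j(n)\le2K\Phi(n).\tag{5}$$

Let $T_k$ be a $2^{-k}$-net with $N_k$ points. For $k\ge1$ and $t\in T_k$, choose $\pi_kt\in T_{k-1}$ with $\rho(t,\pi_kt)\le2^{1-k}$, and put $\Delta_{k,t}g=2^{k-1}(g(t)-g(\pi_kt))$. Following the maps $\pi_k$ down to $T_j$ and using continuity, we obtain

$$|g|_T\le\max_{T_j}|g|+\sum_{k>j}2^{1-k}\max_{t\in T_k}|\Delta_{k,t}g|,\qquad g\in C(T).\tag{6}$$

Let $q=4\max(1,\log_2K)$, so that $N_k\le2^{q(k-j)/4}N_j$ for $k\ge j$. Define the seminorms

$$G_k(g)=\Big(\frac1{N_k}\sum_{t\in T_k}|\Delta_{k,t}g|^q\Big)^{1/q},\qquad H_j(g)=|g|_T+\sum_{k>j}2^{-(k-j)/4}G_k(g).$$

The second may take the value $+\infty$.

**Lemma 3.1.** *There is $B=B(K,\psi)$ such that $\|H_j(\xi)\|_\psi\le B$ for all $f\in\mathcal K$ and $j\ge0$.*

*Proof.* We have $\|\Delta_{k,t}\xi\|_\psi\le1$. For $u\ge q$, the triangle inequality in $L_{u/q}$ gives $(\mathsf E\,G_k(\xi)^u)^{1/u}\le\psi(u)$. For $u<q$ the same quantity is at most $\psi(q)$. Hence $\|G_k(\xi)\|_\psi\le\psi(q)$, which bounds the series in $H_j$.

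To bound $|\xi|_T$, use (6) with $j=0$ and the inequality $\max_t|\Delta_{k,t}g|\le N_k^{1/q}G_k(g)\le2^{k/4}G_k(g)$. ∎

**Theorem 3.1** ([13]). *Let $v_l$ be at most countably many nonzero vectors in $\mathbb R^m$, and let $b_l\ge0$ satisfy*

$$\sum_l\exp\Big\{-\frac{b_l^2}{16|v_l|_2^2}\Big\}\le\frac m{16}.\tag{7}$$

*Then some $z\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\langle z,v_l\rangle|\le b_l$ for all $l$.*

This is the Main Partial Coloring Lemma of [13] with starting point zero. It is stated there for finitely many vectors and for coordinates arbitrarily close to $\pm1$. The form above follows by compactness of the cube.

**Lemma 3.2.** *Let $m\ge80N_j$, and let $g_1,\dots,g_m\in C(T)$ satisfy $H_j(g_i)\le h$. Let at most $3N_j$ linear forms on $\mathbb R^m$ be given. Then there is $z\in[-1,1]^m$ at which these forms vanish, which has at least $m/2$ coordinates equal to $\pm1$, and for which*

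$$\Big|\sum_iz_ig_i\Big|_T\le Ch2^{-j}\sqrt m.$$

*Proof.* We apply Theorem 3.1, omitting zero vectors. Assign the threshold $0$ to the given forms and to the vectors $(g_i(t))_{i\le m}$, $t\in T_j$. Together they contribute at most $4N_j$ to (7).

For $k>j$ and $t\in T_k$, put $v_{k,t}=(\Delta_{k,t}g_i)_{i\le m}$. Since $G_k(g_i)\le2^{(k-j)/4}h$, Hölder's inequality gives

$$\sum_{t\in T_k}|v_{k,t}|_2^q\le m^{q/2-1}N_k\sum_iG_k(g_i)^q\le(h\sqrt m)^qN_j2^{q(k-j)/2}.$$

Choose $\lambda=\lambda(q)$ such that $e^{-y^2/16}\le(\lambda/y)^q$ for all $y>0$. Assign to $v_{k,t}$ the threshold $b_k=\lambda h\sqrt m\,2^{3(k-j)/4}$. These vectors contribute at most

$$N_j\sum_{k>j}2^{-q(k-j)/4}\le N_j$$

to (7). The total is at most $5N_j\le m/16$, as required.

The resulting function $\sum_i z_ig_i$ vanishes on $T_j$. By (6), its norm is at most $\sum_{k>j}2^{1-k}b_k\le Ch2^{-j}\sqrt m$. ∎

**Lemma 3.3.** *Let $\varphi_1,\dots,\varphi_M\in C(T)$, and let $p=(p_1,\dots,p_M)$ be a probability vector with positive coordinates such that*

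$$\sum_ip_iH_j(\varphi_i)^u\le(2B\psi(u))^u,\qquad j\ge0,\ u\ge1.\tag{8}$$

*Let $n\ge1$ and $J\ge0$ be integers, and let $y\in\mathbb R^M$. Then there is $x\in[0,\infty)^M$ with fewer than $160N_J$ noninteger coordinates such that $\sum_i x_i=n$, $\langle y,x\rangle=\langle y,np\rangle$, and*

$$\Big|\sum_i(x_i-np_i)\varphi_i\Big|_T\le C\sum_{j\ge J}a_j(n),\tag{9}$$

$$\min(x_i,1)\,|\varphi_i|_T\le2B\varkappa(n),\qquad i\le M.\tag{10}$$

*Proof.* Let $\mathcal J=\{l\ge0:N_{l+1}>N_l\}$. The numbers $N_l$, $l\in\mathcal J$, are distinct positive integers. Hence $\mathcal J$ has at most $N_j$ elements $l\le j$. Let $u_l$ be an exponent at which the minimum defining $\varkappa(n/N_l)$ is attained, and define the linear forms

$$L_l(x)=\sum_ix_iH_l(\varphi_i)^{u_l}.$$

Start from $x=np$. Let $m$ be the current number of noninteger coordinates, and stop when $m<160N_J$. Otherwise, since $N_j\to\infty$, there is a unique $j\ge J$ with

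$$160N_j\le m<160N_{j+1}.$$

This $j$ belongs to $\mathcal J$, and we make a *step of type $j$*. The step will decrease $m$ and preserve $\sum_i x_i$, $\langle y,x\rangle$, and all $L_l(x)$ with $l\in\mathcal J$, $l\le j$. These are at most $N_j+2\le3N_j$ forms. All earlier steps had type at least $j$, so at present $L_j(x)=L_j(np)$.

Let $\sigma_i$ be the distance from $x_i$ to the nearest integer. Then $\sigma_i^{u_j}\le\sigma_i\le x_i$, and (8) gives

$$\sum_i\big(\sigma_iH_j(\varphi_i)\big)^{u_j}\le L_j(x)\le n(2B\psi(u_j))^{u_j}.$$

Among the noninteger coordinates, let $A$ consist of the $\lceil m/2\rceil$ with the smallest values of $\sigma_iH_j(\varphi_i)$. Let $h$ be the largest of these values on $A$. At least $m/2\ge N_j$ coordinates have value at least $h$. Therefore

$$h\le2B(n/N_j)^{1/u_j}\psi(u_j)=2B\varkappa(n/N_j).$$

Apply Lemma 3.2 to $g_i=\sigma_i\varphi_i$, $i\in A$. Take the forms listed above, evaluated at the vector with coordinates $\sigma_iz_i$ on $A$ and zero elsewhere. Replace $x_i$ by $x_i+\sigma_iz_i$ for $i\in A$. Each coordinate stays between the same two consecutive integers, so it remains nonnegative. Since $m<160KN_j$, the function $\sum_i x_i\varphi_i$ changes by at most $Ca_j(n)$ in norm.

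At least $m/4$ indices have $|z_i|=1$. For each of them, at least one of $x_i\pm\sigma_iz_i$ is an integer. Replacing $z$ by $-z$ if necessary, we make at least $m/8$ new coordinates integer. There are thus at most $1+\ln K/\ln(8/7)$ steps of each type, and (9) follows.

Finally, the least element $l$ of $\mathcal J$ has $N_l=1$, and $L_l$ is preserved by every step. Thus

$$\big(\min(x_i,1)|\varphi_i|_T\big)^{u_l}\le L_l(x)\le n(2B\psi(u_l))^{u_l},$$

which is (10). ∎

**Lemma 3.4.** *Let $f\in\mathcal K$ and $0<\eta\le1/2$. There are disjoint sets $\mathcal S_1,\dots,\mathcal S_M$ of positive probability, with union $\mathcal S_*$, such that $p_i=P(\mathcal S_i\mid\mathcal S_*)$ and $\varphi_i=\mathsf E(\xi\mid\mathcal S_i)$ satisfy (8) and*

$$P(\mathcal S\setminus\mathcal S_*)\le\eta,\qquad\Big|\sum_ip_i\varphi_i-I\Big|_T\le\eta,\qquad|f(s,\cdot)-\varphi_i|_T\le\eta\quad(s\in\mathcal S_i).$$

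*Proof.* The process $\xi$ is a random element of the separable space $C(T)$, and $\mathsf E|\xi|_T<\infty$ by Lemma 3.1. Partition $C(T)$ into countably many Borel sets of diameter at most $\eta$. Among their preimages of positive probability, keep a finite number large enough for the first two inequalities to hold. The third holds by the choice of diameters.

Jensen's inequality and Lemma 3.1 give $\sum_ip_iH_j(\varphi_i)^u\le2\mathsf E\,H_j(\xi)^u\le2(B\psi(u))^u$, which implies (8). ∎

**Theorem 3.2.** *Assume (4). For every $f\in\mathcal K$ and $n\ge1$ there is a sample of size $n$ such that, with probability one,*

$$|Z_n-I|_T\le\frac Cn\Big(\Phi(n)+\max_{i\le n}|\xi_i|_T\Big).\tag{11}$$

*For this sample,*

$$\big\|\,|Z_n-I|_T\big\|_\psi\le C\,\frac{\Phi(n)}n.\tag{12}$$

*Proof.* Apply Lemma 3.4 with $\eta=1/(2n)$. Fix $y\in\mathbb R^M$, and take $x$ from Lemma 3.3 with $J=0$. It has fewer than $160$ noninteger coordinates, and their fractional parts sum to an integer $k$. Round up the $k$ of them with the smallest $y_i$, and round down the others. We obtain a vector $X$ of nonnegative integers with $\sum_i X_i=n$ and $\langle y,X\rangle\le\langle y,np\rangle$.

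Consider a rounded coordinate. If $X_i=0$, then $|X_i-x_i|\,|\varphi_i|_T\le2B\varkappa(n)$ by (10). If $X_i\ge1$, the same quantity is at most $|\varphi_i|_T$. By (5) and (9),

$$\Big|\sum_i(X_i-np_i)\varphi_i\Big|_T\le C\Phi(n)+160\max_{i:\,X_i\ge1}|\varphi_i|_T,\tag{13}$$

where $C$ does not depend on $y$.

Let $\mathcal X$ be the finite set of nonnegative integer vectors with sum $n$ that satisfy (13). We have shown that $\min_{X\in\mathcal X}\langle y,X\rangle\le\langle y,np\rangle$ for every $y$. By the separation theorem, $np$ lies in the convex hull of $\mathcal X$. Hence there is a random vector $X\in\mathcal X$ with $\mathsf EX=np$.

Given $X$, draw $X_i$ nodes from $P(\cdot\mid\mathcal S_i)$ for every $i$, and list all nodes in uniformly random order. Each node then has distribution $P(\cdot\mid\mathcal S_*)$. In (13), replace the $\varphi_i$ by the corresponding paths and $\sum_i p_i\varphi_i$ by $I$. This adds at most $(2n+160)\eta\le81$ to the bound. Thus

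$$\Big|\sum_i(\xi_i-I)\Big|_T\le C\Big(\Phi(n)+\max_i|\xi_i|_T\Big).$$

With the same sets $\mathcal S_i$, the construction also gives $n-1$ nodes satisfying this bound, because $\Phi$ is nondecreasing. For $n=1$ this second family is empty.

Let $\tau=P(\mathcal S\setminus\mathcal S_*)\le1/(2n)$. With probability $1-n\tau$, use the family of $n$ nodes. With probability $n\tau$, use the family of $n-1$ nodes and insert, at a uniformly random position, one node drawn from $P(\cdot\mid\mathcal S\setminus\mathcal S_*)$. Every node now has distribution $P$. The additional term $\xi_i-I$ has norm at most $|\xi_i|_T+1$, so (11) holds.

Lemmas 2.1(d) and 3.1 give $\|\max_i|\xi_i|_T\|_\psi\le B\varkappa(n)$. Together with (5), this proves (12). ∎

## 4. The best reliability and accuracy in the space $C(T)$

**Definition 4.1.** For $0<\delta\le1/2$, the best accuracy at reliability $1-\delta$ is

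$$\varepsilon_n(\delta)=\sup_{f\in\mathcal K}\ \inf_{\text{samples}}\ \inf\big\{\varepsilon>0:\mathsf P\{|Z_n-I|_T>\varepsilon\}\le\delta\big\}.$$

We also consider the best error in the norm of $\mathbf F_\psi(\Omega)$, the best error with nonrandom nodes, and the best error with arbitrary real weights:

$$e_n^\psi=\sup_{f\in\mathcal K}\inf_{\text{samples}}\big\|\,|Z_n-I|_T\big\|_\psi,\qquad e_n=\sup_{f\in\mathcal K}\inf_{s_1,\dots,s_n\in\mathcal S}|Z_n-I|_T,$$

$$e_n^{w}=\sup_{f\in\mathcal K}\ \inf_{s_i\in\mathcal S,\ w_i\in\mathbb R}\Big|\sum_{i=1}^nw_if(s_i,\cdot)-I\Big|_T.$$

Clearly $e_n^w\le e_n\le\min(e_n^\psi,\varepsilon_n(\delta))$.

**Theorem 4.1.** *Under condition (4),*

$$e_n\le e_n^\psi\le C\,\frac{\Phi(n)}n,\qquad\varepsilon_n(\delta)\le C\,\frac{\Phi(n)+\varkappa(1/\delta)}n.$$

*Proof.* The first statement follows from (12). For the second, put $\theta=\min(\delta,1/(2n))$ and

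$$\mathcal S'=\{s:|f(s,\cdot)|_T\le B\varkappa(1/\theta)\}.$$

By Lemmas 2.1(c) and 3.1, $\tau=P(\mathcal S\setminus\mathcal S')\le\theta\le1/2$. Hence $f/2$ belongs to $\mathcal K$ for the measure $P(\cdot\mid\mathcal S')$. By Lemma 2.1(c), the conditional mean $I'=\mathsf E(\xi\mid\mathcal S')$ satisfies

$$|I'-I|_T=\frac{|\tau I-\mathsf E\,\xi\mathbf 1_{\mathcal S\setminus\mathcal S'}|_T}{1-\tau}\le4\theta\varkappa(1/\theta)\le\frac{2\varkappa(1/\theta)}n.$$

With probability $1-\tau$, use the sample of Theorem 3.2 for $P(\cdot\mid\mathcal S')$. Otherwise draw all nodes from $P(\cdot\mid\mathcal S\setminus\mathcal S')$. Each node has distribution $P$. In the first case, which has probability at least $1-\delta$, inequality (11) gives

$$|Z_n-I|_T\le C\,\frac{\Phi(n)+\varkappa(1/\theta)}n.$$

It remains to use $\varkappa(1/\theta)\le\varkappa(1/\delta)+2\varkappa(n)$ and (5). ∎

The lower bounds do not require condition (4).

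**Lemma 4.1.** *Let $m\le n$, and let $v_1,\dots,v_m$ be $1$-Lipschitz functions on $T$ with $|v_i|_T\le1$. Suppose that $|\sum_iy_iv_i|_T\ge\gamma$ whenever all $|y_i|\ge1/2$. Then $e_n\ge\gamma\varkappa(n/m)/n$.*

*Proof.* Take $\mathcal S=\{0,1,\dots,m\}$ with $P\{i\}=1/(2n)$ for $i\ge1$. Put $f(0,\cdot)=0$ and $f(i,\cdot)=\varkappa(n/m)v_i$ for $i\ge1$. The process vanishes outside a set of probability $m/(2n)$, so $f\in\mathcal K$ by Lemma 2.1(b). If the node $i$ is used $X_i$ times, then

$$Z_n-I=\frac{\varkappa(n/m)}n\sum_{i=1}^m\Big(X_i-\frac12\Big)v_i.$$

Since $X_i$ is an integer, $|X_i-1/2|\ge1/2$. ∎

**Theorem 4.2.** *Let $T$ be any compact metric space of diameter at most one, and put*

$$\Phi_*(n)=\sup_{0<r\le1}r\sqrt{N(r)}\;\varkappa\!\left(\frac n{N(r)}\right).$$

*Then*

$$e_n\ge\frac{\Phi_*(n)}{6n},\qquad\varepsilon_n(\delta)\ge\frac{\varkappa(1/\delta)}{24n}.$$

*Moreover, $e_n^w\ge r/(6\sqrt n)$ whenever $N(r)\ge4n$.*

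*Proof.* A maximal set with pairwise distances greater than $r$ is an $r$-net, so it has at least $N(r)$ points. Let $m\le N(r)$ be a power of two, and take points $t_1,\dots,t_m$ of this set. With a Hadamard matrix $(h_{ik})$ of order $m$, define

$$v_i(t)=\sum_{k=1}^mh_{ik}\Big(\frac r2-\rho(t,t_k)\Big)_+.$$

The open balls of radius $r/2$ about the $t_k$ are disjoint. If $t$ and $t'$ lie in different balls, with centres $t_k$ and $t_l$, then

$$|v_i(t)|+|v_i(t')|=r-\rho(t,t_k)-\rho(t',t_l)\le\rho(t,t').$$

In all other cases at most one summand is involved. Hence $v_i$ is $1$-Lipschitz, and $|v_i|_T\le1/2$. Averaging squares over $t_1,\dots,t_m$ and using the orthogonality of the rows of $(h_{ik})$, we get

$$\Big|\sum_iy_iv_i\Big|_T\ge\frac r2|y|_2,\qquad y\in\mathbb R^m.\tag{14}$$

For the bound on $e_n$, let $m$ be the largest power of two not exceeding $\min(n,N(r))$. Lemma 4.1 gives $ne_n\ge\frac r4\sqrt m\,\varkappa(n/m)$. If $N(r)\le n$, then $N(r)/2<m\le N(r)$. If $N(r)>n$, then $m>n/2$, while $\sqrt{N(r)}\varkappa(n/N(r))=n/\sqrt{N(r)}\le\sqrt n$. In both cases

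$$ne_n\ge\frac r{4\sqrt2}\sqrt{N(r)}\,\varkappa(n/N(r)).$$

Next consider $\varepsilon_n(\delta)$. If $\delta>1/(4n)$, then $\varkappa(1/\delta)\le4\varkappa(n)\le4\Phi_*(n)$, and the bound on $e_n$ suffices. If $\delta\le1/(4n)$, take

$$f(s,t)=\varkappa\big(1/(2\delta)\big)\mathbf 1_A(s),\qquad P(A)=2\delta.$$

This integrand belongs to $\mathcal K$ by Lemma 2.1(b). For every sample, the event $\{s_1\in A\}$ has probability $2\delta>\delta$. On this event,

$$Z_n-I\ge\varkappa\big(1/(2\delta)\big)\Big(\frac1n-2\delta\Big)\ge\frac{\varkappa(1/\delta)}{4n}.$$

Finally, let $N(r)\ge4n$, and let $m$ be the power of two in $[2n,4n)$. Take the uniform measure on $\{1,\dots,m\}$ and $f(i,\cdot)=v_i$. The error of any weighted rule has the form $\sum_iy_iv_i$, where $y_i=-1/m$ at each unused node. At least $m/2$ nodes are unused, so $|y|_2\ge(8n)^{-1/2}$. Now apply (14). ∎

The finite probability spaces in these proofs can be replaced by a unit cube with Lebesgue measure, by taking $f$ piecewise constant in $s$. The lower bounds therefore also hold for ordinary multiple integrals.

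**Theorem 4.3.** *Let $K_0^{-1}r^{-D}\le N(r)\le K_0r^{-D}$ for $0<r\le1$, where $D>0$. If $D\ne2$, then for all $n\ge1$ and $0<\delta\le1/2$,*

$$e_n\asymp e_n^\psi\asymp n^{-1/2-1/D}+\frac{\varkappa(n)}n,$$

$$\varepsilon_n(\delta)\asymp n^{-1/2-1/D}+\frac{\varkappa(n)+\varkappa(1/\delta)}n.$$

*For every $D>0$, including $D=2$, we have $e_n^w\asymp n^{-1/2-1/D}$. This order is attained with nonnegative weights that sum to one.*

*Proof.* Condition (4) holds with $K=2^DK_0^2$. By Lemma 2.1(a), replacing $N(r)$ by $r^{-D}$ changes $\Phi$ and $\Phi_*$ only by bounded factors. The choices $r=1$ and $r=n^{-1/D}$ give

$$\Phi_*(n)\ge c\big(\varkappa(n)+n^{1/2-1/D}\big).$$

Since $\varkappa(x)=x$ for $x\le1$,

$$\Phi(n)\le Cn^{1/2-1/D}+C\int_{n^{-1/D}}^1r^{-D/2}\varkappa(nr^D)\,dr.\tag{15}$$

If $D<2$, the integral is at most $\varkappa(n)/(1-D/2)$. If $D>2$, fix $u\ge1$ with $D/2-D/u>1$. The inequality $\varkappa(x)\le\psi(u)x^{1/u}$ then bounds the integral by $Cn^{1/2-1/D}$. Theorems 4.1 and 4.2 now give the statements for $D\ne2$.

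The lower bound for $e_n^w$ follows from Theorem 4.2 with $r=(4K_0n)^{-1/D}$. For the upper bound we may assume $n\ge320$, since Theorem 4.1 covers smaller $n$. Let $J$ be the largest integer with $320N_J\le n$. Then $N_J\asymp n$ and $2^{-J}\asymp n^{-1/D}$.

Apply Lemma 3.4, and then Lemma 3.3 with $y=0$ and with $n'=\lfloor n/2\rfloor$ in place of $n$. The vector $x$ has at most $n'$ nonzero integer coordinates and fewer than $n/2$ noninteger ones. For each $i$ with $x_i>0$, choose a node in $\mathcal S_i$ and give it the weight $x_i/n'$. By (9) and Lemma 2.1(a), the error is at most

$$2\eta+C\sum_{j\ge J}2^{-j}N_j^{-1/2}\le2\eta+Cn^{-1/2-1/D}.$$

As $\eta$ can be arbitrarily small, the proof is complete. ∎

Now let $T=[0,1]^d$ and $\rho(t,t')=\max_j|t_j-t'_j|^\beta$, where $0<\beta\le1$. After normalization, this is the setting of [1, Theorem 4.2]. Here $N(r)\asymp r^{-d/\beta}$, so Theorem 4.3 determines all four quantities unless $\beta=d/2$.

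**Theorem 4.4.** *For this cube, let $\beta=d/2$, and put $\Lambda(n)=\max_{1\le m\le n}\sqrt{\ln2m}\;\varkappa(n/m)$, where $m$ is an integer. Then*

$$c\,\frac{\Lambda(n)}n\le e_n\le e_n^\psi\le C\sqrt{\ln2n}\;\frac{\Lambda(n)}n,$$

$$c\,\frac{\Lambda(n)+\varkappa(1/\delta)}n\le\varepsilon_n(\delta)\le C\,\frac{\sqrt{\ln2n}\,\Lambda(n)+\varkappa(1/\delta)}n.$$

*Proof.* Fix $m\le n$, and let $R=\lfloor m^{1/d}\rfloor$. For $k\in\{1,\dots,R\}^d$, put

$$v_k(t)=\tfrac12(2\pi|k|_1)^{-\beta}\cos2\pi\langle k,t\rangle,\qquad|k|_1=k_1+\dots+k_d.$$

There are at most $m$ such functions, and $|v_k|_T\le1$. They are $1$-Lipschitz for $\rho$, because $|\cos a-\cos b|\le2|a-b|^\beta$. They are also orthogonal in $L_2([0,1]^d)$. If all $|y_k|\ge1/2$, then

$$\Big|\sum_ky_kv_k\Big|_T^2\ge c\sum_k|k|_1^{-d}\ge c\ln2m.$$

Lemma 4.1 and Theorem 4.2 give the lower bounds.

For $1\le x<n$, the choice $m=\lfloor n/x\rfloor$ shows that $\varkappa(x)\le\Lambda(n)/\sqrt{\ln(n/x)}$. By (15) with $D=2$,

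$$\Phi(n)\le C+C\int_1^n\varkappa(x)\frac{dx}x\le C\sqrt{\ln2n}\,\Lambda(n).$$

Theorem 4.1 gives the upper bounds. ∎

**Example 4.1.** For the cube, let $\psi(u)=u^\alpha$ with $\alpha>0$. If $\beta\ne d/2$, then

$$\varepsilon_n(\delta)\asymp n^{-1/2-\beta/d}+\frac{\ln^\alpha(n/\delta)}n.$$

Solving for $n$ gives (2) for $0<\varepsilon,\delta\le1/2$. In this case one sample serves all $\delta$ at once. Indeed, Lemma 2.1(c) and the union bound show that the maximum in (11) exceeds $B\varkappa(n/\delta)$ with probability at most $\delta$.

If $\beta=d/2$, taking $m=\lfloor\sqrt n\rfloor$ shows that $\Lambda(n)\asymp(\ln2n)^{\alpha+1/2}$. Hence

$$c\,\frac{(\ln2n)^{\alpha+1/2}}n\le e_n\le C\,\frac{(\ln2n)^{\alpha+1}}n.$$

In particular, the restriction $D\ne2$ in Theorem 4.3 cannot be removed.

**Example 4.2.** The two integrands evaluated in [1] are

$$\sin\big(2\sqrt{t\zeta_1\zeta_2}\big)\qquad\text{and}\qquad\frac{\sin\sqrt{t\zeta_1\zeta_2}}{\sqrt{\zeta_1\zeta_2}},$$

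where $\zeta_1$ and $\zeta_2$ are independent exponential variables. On $[0,1]$ take $\rho(t,t')=|\sqrt t-\sqrt{t'}|$, for which $D=1$. Both integrands vanish at $t=0$, and their increments are at most $(\zeta_1+\zeta_2)\rho$ and $\rho$, respectively. Up to constant factors, both therefore belong to $\mathcal K$ for $\psi(u)=u$. Thus $O(\varepsilon^{-1}\ln\frac1{\varepsilon\delta})$ suitably dependent copies suffice.

**Example 4.3.** Some restriction on $N$ is needed to gain a power of $n$. Let $\psi(u)=u^\alpha$ with $\alpha\ge1/2$, and let $\ln N(r)\asymp r^{-\gamma}$ as $r\to0$, where $0<\gamma<1/\alpha$. The entropy integral in [1, Theorem 4.1] converges, so independent copies give accuracy $O(n^{-1/2})$ at fixed reliability. On the other hand, Theorem 4.2 above gives $e_n^w\ge cn^{-1/2}(\ln n)^{-1/\gamma}$ for large $n$. For such $T$, no choice of nodes and weights improves the exponent $1/2$ in the worst case.

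## 5. Concluding remarks

For parameter sets with massiveness of order $r^{-D}$, $D\ne2$, we have found the exact order of the best worst-case accuracy of the estimator (1). Each of its three terms has a separate cause. The term $n^{-1/2-1/D}$ remains for all nodes and weights. The term $\varkappa(n)/n$ comes from requiring equal weights. The term $\varkappa(1/\delta)/n$ comes from requiring in addition that every node have distribution $P$.

The upper bounds are existence results. The joint distribution is built from the integrand, and we make no claim about the cost of building it. For the cube with $\beta=d/2$, the gap of order $\sqrt{\ln n}$ in Theorem 4.4 remains open.
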